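# Sharp Generalization Bounds on the Informativeness of Weighted Conformal Risk Control Under Arbitrary Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted conformal risk control (W-CRC) keeps the risk of a set predictor below a target when the input distribution changes at test time, but it gives no advance notice of how large the sets will be. Zecchin et al. bounded the expected size through the generalization gap of the base predictor. Their bound needs a likelihood ratio of at most $\bar W$, contains a bias that no amount of data removes, and charges order $\bar W/\sqrt n$ for calibrating on $n$ points. We prove a training-time bound that has no such bias and holds for every likelihood ratio and every bounded monotone loss. It compares W-CRC with ordinary conformal prediction on a thinned calibration set. For bounded ratios and a smooth size–risk trade-off, the cost of calibration falls to order $\bar W/n$, and we find its exact worst-case constant when the curvature is non-negative. For an arbitrary shift, two explicit functionals of the likelihood ratio determine the costs of calibration and generalization, with matching lower bounds for every shift.

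## I. Introduction

A prediction set is useful only if it is both reliable and small. In wireless localization, for example, an operator may collect data under one pattern of base station activity and deploy under another. W-CRC [2], [3] restores reliability after such a *covariate shift* by weighting the calibration losses with the likelihood ratio. The operator would also like to know, before deployment, how large the reported regions will be.

Zecchin, Hellström, Park, Shamai and Simeone [1, Thm. 1] addressed this question with a bound on the expected set size, or *inefficiency*, in terms of the training risk. For a loss in $[0,1]$ and a likelihood ratio of at most $\bar W$, their bound lowers the target risk $\alpha$ by $\sqrt{\log\bar W}$. At $\alpha=0.1$ it is therefore trivial once $\bar W\ge1.011$, whatever the sample sizes. Even without this term, it pays order $\bar W/\sqrt n$ for $n$ calibration points.

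Without shift and for the miscoverage loss, the risk given the calibration set has a Beta law [6], and the expected size has been studied in [4], [5], [7]. General losses and weights have no such exact law. Under shift, the realized coverage has been analyzed in [9]–[12]. Its error has order $\sqrt{(1+\chi^2)/n}$, where $\chi^2$ is the chi-square divergence of the shift, and this rate is minimax [10], [12]. Bounding the size through the magnitude of this error cannot give a faster rate. Li [13] compares the expected length with that of the best rule at the same calibration size, for the miscoverage loss. Closest to our calibration analysis are two bounds on the unused mean risk, both under no-ties conditions: $2/(n+1)$ without shift [3], and $O(n^{1/p-1})$ for miscoverage when the ratio has $p$ moments [8]. Such bounds determine the size when it is linear in the risk.

After fixing the setting in Section II, we show the following in Section III.

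- Every convex function of the calibrated risk level is controlled by an explicit Beta mixture. This gives an inefficiency bound for arbitrary shifts (Theorem 1) and explicit rates (Corollary 1).
- For bounded shifts, the bound gives the exact leading constant of the worst-case calibration cost (Theorem 2).
- For each individual shift, both rates in Corollary 1 are optimal (Theorem 3).

Section IV gives examples, and the proofs are in the Appendix.

## II. Problem Definition

### A. Setting

We use the setting of [1]. The data are i.i.d. from $P_XP_{Y|X}$, and the test pair $(X,Y)$ is an independent draw from $P'_XP_{Y|X}$. The likelihood ratio $w=dP'_X/dP_X$ exists and is known, but it need not be bounded. We write $\mathbb E_P$ and $\mathbb E_{P'}$ for averages under $P_X$ and $P'_X$.

Sizes are normalized so that $|\mathcal Y|=1$, and losses so that they lie in $[0,1]$. The target risk is $\alpha\in(0,1)$.

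**Assumption 1.** The loss $\mathcal L(\Gamma,y)\in[0,1]$ does not increase when the set $\Gamma\subseteq\mathcal Y$ grows, and $\mathcal L(\mathcal Y,y)=0$.

### B. Training

The data are split into a training set $\mathcal D_{\rm tr}$ of size $m$ and a calibration set $\{(X_i,Y_i)\}_{i=1}^n$. A learning algorithm maps $\mathcal D_{\rm tr}$ to a distribution $Q$ over the parameters of a predictor $f_\theta$. The calibration points and the test point receive independent draws $\theta_1,\dots,\theta_n,\theta$ from $Q$.

### C. Weighted Conformal Risk Control

A non-conformity (NC) score $R$ with values in $[0,\bar R]$ defines the sets and calibration losses

$$\Gamma_\theta(x,\lambda)=\{y:R(f_\theta(x),y)\le\lambda\},\qquad L_i(\lambda)=\mathcal L(\Gamma_{\theta_i}(X_i,\lambda),Y_i).$$

With $W_i=w(X_i)$ and $W=w(X)$, W-CRC selects

$$\hat\lambda=\inf\Big\{\lambda:\sum_{i=1}^nW_i\,(L_i(\lambda)-\alpha)+W(1-\alpha)\le0\Big\}.\tag{1}$$

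Infima over $\lambda$ are taken in $[0,\bar R]$, with $\inf\emptyset=\bar R$. As in [3], we take the loss curves to be right-continuous in $\lambda$. This does not restrict Theorem 1, because passing to right limits leaves (1) unchanged and can only lower the risk.

**Proposition 1** ([3]; [1, Prop. 1]). *Under Assumption 1, $\mathbb E[\mathcal L(\Gamma_\theta(X,\hat\lambda),Y)\mid\mathcal D_{\rm tr}]\le\alpha$.*

## III. Sharp Inefficiency Bounds for W-CRC

We wish to bound the inefficiency

$$\Lambda=\mathbb E\big[|\Gamma_\theta(X,\hat\lambda)|\;\big|\;\mathcal D_{\rm tr}\big].$$

The rates will depend on the shift through two moduli,

$$\omega_k(u)=\max\big\{\mathbb E_{P'}[h]:\ h:\mathcal X\to[0,1],\ \mathbb E_P[h^k]\le u\big\},\qquad k=1,2.\tag{2}$$

The maxima exist by weak-* compactness. The value $\omega_1(u)$ is the power of the best level-$u$ test of $P_X$ against $P'_X$. Both moduli are concave and tend to zero with $u$. Hölder's inequality gives

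$$\omega_1(u)\le\|w\|_{L^p(P_X)}\,u^{1-1/p},\qquad \omega_2(u)\le\sqrt{(1+\chi^2)u},\tag{3}$$

where $1\le p\le\infty$ and $1+\chi^2=\mathbb E_P[w^2]$.

### A. Generalization Properties of the Base Predictor

Let $\ell(\lambda)=\mathbb E[\mathcal L(\Gamma_\theta(X,\lambda),Y)\mid\mathcal D_{\rm tr}]$ be the test risk at a fixed threshold.

**Assumption 2.** The training set determines a non-increasing *envelope* $U:[0,\bar R]\to[0,1]$ such that, with probability at least $1-\delta$, $\ell(\lambda)\le U(\lambda)$ for all $\lambda$.

Assumption 3 of [1] implies this condition. Its envelope is the unweighted training risk plus $\beta(\delta,m)/\sqrt m+\sqrt{\log\bar W}$, capped at one, where $\beta$ measures the generalization gap. Since W-CRC already requires $w$, we can instead weight the training risk. For $c>0$, let

$$\hat\ell_c(\lambda)=\frac1m\sum_{(x,y)\in\mathcal D_{\rm tr}}(w(x)\wedge c)\;\mathbb E_{\theta\sim Q}\big[\mathcal L(\Gamma_\theta(x,\lambda),y)\big],$$

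and define the tail quantities

$$\eta(c)=\mathbb E_P[(w-c)_+],\qquad \tau(c)=P'_X(w>c)\ \ge\ \eta(c).$$

**Proposition 2.** *Let Assumption 1 hold. Suppose that ${\rm KL}(Q\|Q_0)\le D$ with probability at least $1-\delta/2$, for a fixed prior $Q_0$ and a constant $D$. Set $u=(D+\log(8/\delta))/m$, and fix $c$ with $\mathbb E_P[(w\wedge c)^2]\le c^2u$. Then, with probability at least $1-\delta$,*

$$\sup_\lambda|\hat\ell_c(\lambda)-\ell(\lambda)|\le\Delta:=4cu+\eta(c).\tag{4}$$

*Hence $U=\min\{1,\hat\ell_c+\Delta\}$ satisfies Assumption 2. Moreover, $c$ can be chosen so that $\Delta\le4\omega_2(u)$.*

By Markov's inequality, one may take $D=2I(\theta;\mathcal D_{\rm tr})/\delta$. The proposition thus covers the algorithms for which [1] verifies its assumption. If we know only that $w\le\bar W\le1/u$, the choice $c=\sqrt{\bar W/u}$ gives $\Delta=4\sqrt{\bar Wu}$. The proof, in Appendix A, combines the change of measure used in [1], [4] with standard importance weighting and clipping [9], [15], [16].

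### B. Analysis of the NC Score

Let $G(\lambda)=\mathbb E[|\Gamma_\theta(X,\lambda)|\mid\mathcal D_{\rm tr}]$. When $G(\lambda)=\int_0^\lambda\gamma(r)\,dr$, the density $\gamma$ is the size of the NC score [5], as it is used in the proof of [1, Thm. 1]. Like [1], we treat it as given. Otherwise, Proposition 2 applied to the loss $1-|\Gamma|$ estimates $G$ uniformly from the training set.

With $U^{-1}(t)=\inf\{\lambda:U(\lambda)\le t\}$, define the *size curve*

$$S_U(t)=G(U^{-1}(t))\quad\text{for }0<t\le1,\qquad S_U(0)=1.$$

It is non-increasing. We write $S=S_\ell$ for the true size curve, so that $\ell\le U$ implies $S\le S_U$. The value $S(\alpha)$ is the inefficiency of an oracle that thresholds the same score and knows the test risk.

### C. Main Result

For $b\ge1$, take independent variables $M\sim{\rm Bin}(n,1/b)$ and $\upsilon,\xi_1,\xi_2,\dots$ uniform on $(0,1)$. Let $\xi_{k:j}$ be the $k$-th smallest of $\xi_1,\dots,\xi_j$, with $\xi_{0:j}=0$. Define

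$$T_b=\xi_{K:M},\qquad K=\max\{0,\lfloor\alpha(M+1)-\upsilon\rfloor\}.\tag{5}$$

This Beta mixture depends only on $(n,\alpha,b)$. It is the miscoverage of ordinary split conformal prediction on $M$ continuous scores, with the rank lowered by at most one. Also set

$$\rho_b=\frac b{n+1}\,\mathbb E[(1-\alpha N)_+],\qquad N\sim{\rm Bin}(n+1,1/b).$$

We always have $\rho_b\le b/(n+1)$. For fixed $b$ and $\alpha$, $\rho_b$ decays exponentially in $n$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. On the event $\{\ell\le U\}$, which has probability at least $1-\delta$, the following are true.*

*(a) For every $b\ge1$ and every convex Lipschitz function $\phi\ge S_U$ on $[0,1]$,*

$$\Lambda\le\mathbb E[\phi(T_b)]+{\rm Lip}(\phi)\,\big(\rho_b+\eta(b)\big)+\tau(b).\tag{6}$$

*If $w\le\bar W$ and $b=\bar W$, the terms $\eta(b)$ and $\tau(b)$ vanish.*

*(b) If $w\le\bar W$ and $G$ has density $\gamma$, then $\Lambda\le\int_0^{\bar R}\zeta(U(r))\,\gamma(r)\,dr$, where*

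$$\zeta(t):=\inf_{v\ge0}e^{v(1-\alpha)}\Big(1-\frac{1-e^{-v\alpha}(1-t+te^v)}{\bar W}\Big)^n\le\exp\Big\{-\frac{2n}{\bar W^2}\Big(\alpha-\frac{\bar W(1-\alpha)}n-t\Big)_+^2\Big\}.\tag{7}$$

With the envelope of [1], the right side of (7) gives exactly [1, Thm. 1], so Theorem 1 is never weaker than that result. The main gain comes from part (a), where $b$ and $\phi$ may be optimized after seeing the training set.

To state rates, suppose that, for some $s,\kappa\ge0$,

$$S(t)\le S(\alpha)+s(\alpha-t)+\kappa(t-\alpha)^2\qquad\text{for all }t\in[0,1].\tag{8}$$

Since $S$ is bounded, this holds whenever $S$ is twice differentiable at $\alpha$. Convexity of $S$ is not needed.

**Corollary 1.** *In the setting of Proposition 2, choose $c$ with $\Delta\le4\omega_2(u)$, and let $B$ be the infimum of the right side of (6) over $b$ and $\phi$. With probability at least $1-\delta$, for all $s,\kappa$ satisfying (8),*

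$$\Lambda\le B\le S(\alpha)+8(s+2\kappa)\,\omega_2\Big(\frac{D+\log(8/\delta)}m\Big)+(1+3s+11\kappa)\,\omega_1\Big(\frac1{n+1}\Big).\tag{9}$$

Theorem 1 and Corollary 1 are proved in Appendices B and C.

### D. Converse Results

Fix $\bar W\ge1$ and a continuous non-increasing function $\bar S:[0,1]\to[0,1]$ with $\bar S(0)=1$. Let $\Lambda_n^*$ be the supremum of $\Lambda$ over all distributions, trained predictors, scores and losses that satisfy Assumption 1, $w\le\bar W$ and $S\le\bar S$.

**Theorem 2 (Bounded shifts).**

*(a) Let $\bar S$ be convex and Lipschitz, and let $B_n$ be the right side of (6) with $\phi=\bar S$ and $b=\bar W$. For every $n$,*

$$B_n-{\rm Lip}(\bar S)\,\frac{\bar W}{n+1}\le\Lambda_n^*\le B_n.$$

*The lower bound holds already for the miscoverage loss $\mathbf 1\{y\notin\Gamma\}$.*

*(b) Let $\bar S$ be twice differentiable at $\alpha$, with $\bar S''(\alpha)\ge0$. As $n\to\infty$,*

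$$\Lambda_n^*=\bar S(\alpha)+\frac{\bar W}n\Big(|\bar S'(\alpha)|+\frac{\alpha(1-\alpha)}2\,\bar S''(\alpha)\Big)+o\Big(\frac1n\Big),\tag{10}$$

*and the optimized bound (6) attains this expansion.*

The next result fixes the shift. Its problems have $\mathcal Y=[0,1]$ and use the point-to-set distance as the loss, as in the experiments of [1]. They satisfy (8) with $s=1$ and with $\kappa$ depending only on $\alpha$. Put $\bar\alpha=\min\{\alpha,1-\alpha\}$.

**Theorem 3 (Every shift).** *Fix any $P'_X\ll P_X$ and any $m,n\ge1$.*

*(a) There is a problem with $S(t)=1-t$ for which*

$$\Lambda\ge S(\alpha)+\frac\alpha e\,\omega_1\Big(\frac1{n+1}\Big).$$

*(b) There are a fixed predictor and a score with the following property. If a statistic $B(\mathcal D_{\rm tr})$ satisfies $\Pr[\Lambda\le B]\ge1-\delta$ for every $P_{Y|X}$, then for some $P_{Y|X}$, with probability at least $1-\delta^{1/3}$,*

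$$B\ge S(\alpha)+\frac{\bar\alpha}4\,\omega_2\Big(\frac{\log(1/\delta)}m\Big).$$

*(c) Let $P_X$ be non-atomic and $D>0$. Let $B$ be a function of $\mathcal D_{\rm tr}$, $G$ and the $Q$-averaged loss curves of the training points. Suppose that $\Pr[\Lambda\le B]\ge1-\delta$ for every problem with ${\rm KL}(Q\|Q_0)\le D$. Then for one such problem, with probability at least $3/4-\delta$,*

$$B\ge S(\alpha)+\frac{\bar\alpha}5\,\omega_2\Big(\frac Dm\Big).$$

The proofs are in Appendices D and E. For $\delta\le1/8$, concavity gives $\omega_2(u)\le\omega_2(D/m)+2\omega_2(\log(1/\delta)/m)$. Both remainders in (9) are therefore optimal up to factors that do not depend on the shift, $m$, $n$, $D$ or $\delta$.

### E. Discussion

- **The shift affects only the rate.** Under (8), with $D=o(m)$ and bounded $s,\kappa$, the remainders in (9) vanish for every shift, even when $\chi^2=\infty$.

- **Calibration costs less than its fluctuations suggest.** Splitting $w$ at a large level and applying Cauchy–Schwarz shows that $\omega_1(1/n)=o(n^{-1/2})$ whenever $\chi^2<\infty$. This is consistent with the lower bounds of [10], [12], which concern the realized error. The inefficiency averages over calibration sets, and (6) retains the cancellation between thresholds that are too high and too low.

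- **The two data sets see different features of the shift.** For bounded ratios, the remainders in (9) are $O(\sqrt{(1+\chi^2)u})$ and $O(\bar W/n)$. With $D$ and $\delta$ fixed, the sum of these two rates is smallest for $n\asymp(m+n)^{3/4}$. This calculation ignores the improvement of $S$ itself with $m$.

- **Scope of the converses.** Theorem 2(b) is a worst case over losses, and Theorem 3(a) uses a non-binary loss. The miscoverage loss alone may behave better. Both results concern W-CRC and do not exclude more efficient calibration rules.

## IV. Examples

The following examples are analytical evaluations of the bounds.

*Localization.* The two shifts in the experiments of [1] have $\bar W=1.5$ and $\bar W=1.8$. The bound of [1] equals the size of the whole label space unless the normalized target $\alpha$ exceeds $0.63$ and $0.76$, respectively. Corollary 1 applies at every $\alpha$, with $1+\chi^2=1.25$ and $1.64$.

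*Calibration cost alone.* Take $\ell(\lambda)=1-\lambda$, $G(\lambda)=\lambda$, $\alpha=0.1$, $\bar W=1.8$ and $n=500$. Give both bounds the exact envelope $U=\ell$, which removes the bias from [1]. That bound still exceeds $S(\alpha)$ by about $0.053$. Bound (6) exceeds it by $\bar W/(n+1)\approx0.0036$.

*Unbounded ratios.* For $P_X=\mathcal N(0,1)$ and $P'_X=\mathcal N(z,1)$ with $z>0$, the Neyman–Pearson lemma gives $\omega_1(u)=\Phi(\Phi^{-1}(u)+z)$, where $\Phi$ is the standard normal distribution function. The worst-case calibration cost is then $n^{-1+o(1)}$. If $P_X(w>x)\asymp x^{-p}$ with $p>1$, it is of order $n^{-1+1/p}$. Neither case is covered by [1].

## V. Conclusion

We have bounded the inefficiency of W-CRC from the training set, for any known covariate shift and any bounded monotone loss. The excess over the oracle size is governed by $\omega_2$ for generalization and by $\omega_1$ for calibration, and neither modulus can be replaced by one of smaller order. For bounded shifts, the bound also gives the exact worst-case calibration constant. Estimated likelihood ratios are not treated here.

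## Appendix

### A. Proof of Proposition 2

In this subsection, $i$ indexes the training points. Put $h=\min\{1,w/c\}$ and $h_i=h(X_i)$, so that $\mathbb E[h_i^2]\le u$. For fixed $\theta$, let $L_i^\theta$ be the loss curve of point $i$, and set

$$\Xi_\theta=\sup_\lambda\Big|\sum_{i=1}^m\big(h_iL_i^\theta(\lambda)-\mathbb E[h_iL_i^\theta(\lambda)]\big)\Big|.$$

Let $\epsilon_i$ be independent random signs and $V_i$ independent uniform variables on $(0,1)$. Symmetrization [18, Lemma 6.3], followed by Jensen's inequality over the $V_i$, gives

$$\mathbb E[e^{\Xi_\theta/2}]\le\mathbb E\exp\sup_\lambda\Big|\sum_i\epsilon_ih_i\mathbf 1\{V_i<L_i^\theta(\lambda)\}\Big|.$$

Given the data and the $V_i$, the sets $\{i:V_i<L_i^\theta(\lambda)\}$ are nested in $\lambda$. The supremum is therefore at most the largest absolute partial sum of the $\epsilon_ih_i$ in a fixed order. By Lévy's inequality [18, Prop. 2.3], the tail of this maximum is at most twice the tail of $|\sum_i\epsilon_ih_i|$. Using $e^{|x|}\le2\cosh x$, and $\cosh x\le1+0.55x^2$ on $[0,1]$, we get

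$$\mathbb E[e^{\Xi_\theta/2}]\le4\prod_i\mathbb E[\cosh h_i]\le4e^{0.55mu}.$$

By Fubini's theorem and Markov's inequality, $\mathbb E_{Q_0}[e^{\Xi_\theta/2}]\le(8/\delta)e^{0.55mu}$ with probability at least $1-\delta/2$. If also ${\rm KL}(Q\|Q_0)\le D$, the Donsker–Varadhan inequality yields

$$\tfrac12\mathbb E_Q[\Xi_\theta]\le D+\log(8/\delta)+0.55mu=1.55mu.$$

Thus $\hat\ell_c$ is uniformly within $3.1cu$ of the population risk weighted by $w\wedge c$. That risk lies between $\ell-\eta(c)$ and $\ell$, which proves (4).

It remains to choose $c$. As $c$ runs over $(0,\infty)$, $\mathbb E_P[h^2]$ decreases continuously from $P_X(w>0)$ to $0$. If $u<P_X(w>0)$, choose $c$ with $\mathbb E_P[h^2]=u$. Since $wh=ch^2+(w-c)_+$, we have

$$cu+\eta(c)=\mathbb E_{P'}[h]\le\omega_2(u).$$

Otherwise $\omega_2(u)=1$, every $c$ is admissible, and a small $c$ gives $\Delta\le4$. ∎

### B. Proof of Theorem 1

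Condition on a training set for which $\ell\le U$, and fix $b\ge1$.

**Step 1: Passing to the risk scale.** Given the test triple $O=(X,Y,\theta)$, draw $\sigma\in[0,\bar R]$ whose conditional survival function is the loss curve of $O$. Then $\Pr[\sigma>\lambda]=\ell(\lambda)$.

For $\xi$ uniform on $(0,1)$, right-continuity shows that $\ell^{-1}(\xi)>\lambda$ if and only if $\xi<\ell(\lambda)$. Hence $\ell^{-1}(\xi)$ has the law of $\sigma$, and we may couple the variables so that $\sigma=\ell^{-1}(\xi)$.

Let $\pi_O$ be the conditional law of $\xi$ given $O$. For the calibration triples $O_i$, define the random measures $\mu_i=W_i\pi_{O_i}$. Weighting by $W_i$ turns the law of $O_i$ into that of $O$. Therefore

$$\mathbb E[\mu_i]=\text{Lebesgue measure on }[0,1],\qquad W_iL_i(\lambda)=\mu_i[0,\ell(\lambda))\ \text{ for all }\lambda,\text{ a.s.}\tag{11}$$

Define

$$Z(t)=\sum_{i=1}^n\big(\mu_i[0,t)-\alpha W_i\big)+b(1-\alpha),\qquad T=\sup\{t\in[0,1]:Z(t)\le0\},$$

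with $\sup\emptyset=0$. The process $Z$ is non-decreasing and left-continuous. So, for $t>0$, we have $T<t$ if and only if $Z(t)>0$.

If $T>0$ and $W\le b$, then $\lambda=\ell^{-1}(T)$ satisfies the constraint in (1), because $\ell(\lambda)\le T$ and $Z(T)\le0$. The variable $T$ is independent of the test triple, and $S(0)=1$. Hence

$$\Lambda\le\mathbb E[S(T)]+\tau(b).\tag{12}$$

**Step 2: A leave-one-out inequality.** Fix $a\in(0,1]$, and add an independent calibration triple with index $n+1$. Let $Z^{(i)}$ be the process $Z$ built from the $n$ triples other than the $i$-th. It has the law of $Z$ and is independent of $\mu_i$. By (11), for each $i\le n+1$,

$$\mathbb E(a-T)_+=\int_0^a\Pr[Z(t)>0]\,dt=\mathbb E\,\mu_i\{t<a:Z^{(i)}(t)>0\}.\tag{13}$$

Put $\mu=\sum_{j\le n+1}\mu_j$ and $H=\alpha\sum_{j\le n+1}(W_j\wedge b)-b$. Since $\sum_{j\ne i}W_j\ge\sum_{j\le n+1}(W_j\wedge b)-b$, we have

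$$Z^{(i)}(t)\le\mu[0,t)-H\qquad\text{for all }i\text{ and }t.$$

All the sets in (13) are thus contained in the interval $A=\{t<a:\mu[0,t)>H\}$. Every $t\in A$ satisfies $\mu[t,a)<\mu[0,a)-H$. Taking the supremum over $t\in A$ gives $\mu(A)\le(\mu[0,a)-H)_+$. Summing (13) over $i$, we obtain

$$\mathbb E(a-T)_+\le\frac1{n+1}\,\mathbb E\big(\mu[0,a)-H\big)_+.\tag{14}$$

The right side depends on the loss curves only at the single level $a$, and it is convex in their values.

**Step 3: Thinning.** We now use rejection sampling, which [14] uses as an algorithm, for a convexity comparison in the manner of [17]. Write $F_j=\pi_{O_j}[0,a)$, so that $\mathbb E[W_jF_j]=a$ and

$$\mu[0,a)-H=\sum_j(W_j\wedge b)(F_j-\alpha)+b+\sum_j(W_j-b)_+F_j.\tag{15}$$

Set $\eta_1=\mathbb E[(W_j-b)_+F_j]$ and $\eta_0=\eta(b)-\eta_1\ge0$. The last sum in (15) contributes at most $\eta_1$ to (14).

Given the triples, draw independent variables

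$$I_j=\begin{cases}1-\alpha&\text{with probability }(W_j\wedge b)F_j/b,\\-\alpha&\text{with probability }(W_j\wedge b)(1-F_j)/b,\\0&\text{otherwise.}\end{cases}$$

The conditional mean of $bI_j$ is $(W_j\wedge b)(F_j-\alpha)$. By Jensen's inequality, (14) is at most

$$\frac b{n+1}\,\mathbb E\Big(1+\sum_jI_j\Big)_++\eta_1.$$

Unconditionally, the $I_j$ are i.i.d., and their two non-zero values have probabilities $(a-\eta_1)/b$ and $(1-a-\eta_0)/b$. Since $b\ge1$, we can independently reassign some zeros so as to raise these probabilities to $a/b$ and $(1-a)/b$.

The new positive entries cannot lower the sum. The new negative entries have total magnitude $\alpha(n+1)\eta_0/b$ in expectation. After the reassignment, the sum is $N_a-\alpha N$, where $N\sim{\rm Bin}(n+1,1/b)$ and, given $N$, $N_a\sim{\rm Bin}(N,a)$. As $\eta_1+\alpha\eta_0\le\eta(b)$, we conclude that

$$\mathbb E(a-T)_+\le\Psi(a)+\eta(b),\qquad\Psi(a):=\frac b{n+1}\,\mathbb E(N_a-\alpha N+1)_+.\tag{16}$$

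**Step 4: Identifying the Beta mixture.** For integers $0\le k\le j$,

$$\mathbb E({\rm Bin}(j+1,a)-k)_+=(j+1)\,\mathbb E(a-\xi_{k:j})_+.$$

Indeed, both sides vanish at $a=0$ and have derivative $(j+1)\Pr[{\rm Bin}(j,a)\ge k]$. Also, $\frac b{n+1}(j+1)\Pr[N=j+1]=\Pr[M=j]$. Hence any rule $k(j)\in\{0,\dots,j\}$, with $k(-1)=0$, satisfies

$$\mathbb E(a-\xi_{k(M):M})_+=\frac b{n+1}\,\mathbb E\big(N_a-k(N-1)\big)_+.\tag{17}$$

Apply (17) to the rule in (5) and average over $\upsilon$. Given $N$, the rank $k(N-1)$ is supported on two consecutive integers and has mean $(\alpha N-1)_+$. The map $k\mapsto(N_a-k)_+$ is linear between consecutive integers, so the rank may be replaced by its mean. Finally,

$$(N_a-\alpha N+1)_+=\big(N_a-(\alpha N-1)_+\big)_++(1-\alpha N)_+.$$

It follows that

$$\Psi(a)=\mathbb E(a-T_b)_++\rho_b.\tag{18}$$

**Step 5: Part (a).** Replace $\phi(t)$ by $\min_{t'\le t}\phi(t')$. The new function is convex and non-increasing, lies between $S_U$ and $\phi$, and has no larger Lipschitz constant. It can be written as

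$$\phi(t)=\phi(1)+\int_{(0,1]}(a-t)_+\,\nu(da),\tag{19}$$

where $\nu$ is a non-negative measure of mass ${\rm Lip}(\phi)$. Integrating (16) and (18) against $\nu$ gives

$$\mathbb E[\phi(T)]\le\mathbb E[\phi(T_b)]+{\rm Lip}(\phi)(\rho_b+\eta(b)).$$

Since $S\le S_U\le\phi$, inequality (12) proves (6).

**Step 6: Part (b).** Take $b=\bar W$. The threshold $\bar\lambda=\inf\{\lambda:Z(\ell(\lambda))\le0\}$ is at least $\hat\lambda$ and is independent of the test triple. Hence

$$\Lambda\le\mathbb E[G(\bar\lambda)]=\int_0^{\bar R}\Pr[\bar\lambda>r]\,\gamma(r)\,dr\le\int_0^{\bar R}\Pr[Z(U(r))>0]\,\gamma(r)\,dr.$$

Use the variables $I_j$ of Step 3 at level $a=t$. For $v\ge0$, the inequalities of Markov and Jensen give

$$\Pr[Z(t)>0]\le e^{v(1-\alpha)}\big(\mathbb E[e^{vI_1}]\big)^n.$$

The infimum over $v$ is $\zeta(t)$. The variable $I_1$ lies in an interval of length one and has mean $(t-\alpha)/\bar W$. Hoeffding's lemma [17] gives $\mathbb E[e^{vI_1}]\le e^{v(t-\alpha)/\bar W+v^2/8}$, and optimizing over $v$ proves (7). ∎

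### C. Proof of Corollary 1

Write $\omega=\omega_1(1/(n+1))$. Let $b$ be the smallest number in $[1,\infty)$ with $P_X(w>b)\le1/(n+1)$. Taking $h=\mathbf 1\{w>b\}$ in (2) gives $\eta(b)\le\tau(b)\le\omega$.

We also have $b/(n+1)\le\omega$. If $b=1$, take $h$ constant. If $b>1$, then $P_X(w\ge b)\ge1/(n+1)$, and we take the multiple of $\mathbf 1\{w\ge b\}$ with mean $1/(n+1)$. In particular, $\rho_b\le\omega$.

Given $(M,K)$, the variable $T_b$ has mean $K/(M+1)\in[0,\alpha]$ and variance at most $1/(4(M+2))$. Moreover, $\mathbb E[K\mid M]\ge\alpha(M+1)-1$ and $\mathbb E[1/(M+1)]\le b/(n+1)$. Bounding the squared conditional bias by its absolute value, we get

$$\mathbb E[\alpha-T_b]\le\omega,\qquad\mathbb E[(T_b-\alpha)^2]\le\tfrac54\,\omega.$$

On the event (4), $\ell\le U\le\ell+d$ with $d=\min\{1,2\Delta\}\le8\omega_2(u)$. Let $q$ be the quadratic on the right of (8), and put $\phi(t)=q(t-d)$. This function dominates $S_U$:

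- For $t>d$, we have $S_U(t)\le S(t-d)\le\phi(t)$.
- For $t\le d$, we have $\phi(t)\ge q(0)\ge1$.

Also ${\rm Lip}(\phi)\le s+4\kappa$. The right side of (6) is therefore at most

$$S(\alpha)+s(d+\omega)+2\kappa\big(d^2+\tfrac54\omega\big)+2(s+4\kappa)\omega+\omega.$$

Since $d^2\le d$, this proves (9). ∎

### D. Proof of Theorem 2

**Upper bounds.** Theorem 1 with $U=\ell$ gives $\Lambda_n^*\le B_n$ in part (a).

For part (b), let $q$ be the second-order Taylor polynomial of $\bar S$ at $\alpha$. Since $\bar S$ is bounded, for each $\epsilon>0$ there is a constant $C_\epsilon$ with

$$|\bar S(t)-q(t)|\le\epsilon(t-\alpha)^2+C_\epsilon(t-\alpha)^4\qquad\text{on }[0,1].\tag{20}$$

Let $\phi$ be $q$ plus the right side of (20). It is convex and dominates $\bar S$. Given $M\ge1/\alpha$, the moments of the Beta law show that $\alpha-T_{\bar W}$ has first, second and fourth moments

$$\frac1{M+1},\qquad\frac{\alpha(1-\alpha)}{M+1}+O(M^{-2}),\qquad O(M^{-2}).$$

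We have $M\ge n/(2\bar W)$ except with exponentially small probability, and $\mathbb E[1/(M+1)]=\bar W/n+o(1/n)$. The term $\rho_{\bar W}$ is exponentially small. Substituting in (6), and letting $n\to\infty$ and then $\epsilon\to0$, gives the upper half of (10).

**A common construction.** Let $X\in\{0,1\}$, with $P_X(1)=1/\bar W$ and $P'_X(1)=1$. Then $M\sim{\rm Bin}(n,1/\bar W)$ calibration points have weight $\bar W$, as does the test point. The others have weight zero.

Take $\mathcal Y=[0,1]$ and the score $R=y$, so that $\Gamma=[0,\lambda]$ and $G(\lambda)=\lambda$. Let $g(\lambda)$ be the Lebesgue measure of $\{t:\bar S(t)>\lambda\}$. This function is non-increasing and right-continuous, with $g(1)=0$. For $t<1$, we have $g(\lambda)\le t$ if and only if $\bar S(t)\le\lambda$. Any problem of this form with $\ell=g$ therefore has $S\le\bar S$.

**Lower bound in (a).** Use the miscoverage loss and $Y=\bar S(\xi)$, with $\xi$ uniform and independent of $X$. Then $\ell=g$. Rule (1) gives $\hat\lambda=\bar S(T^\circ)$, where $T^\circ=\xi_{\lfloor\alpha(M+1)\rfloor:M}$. By (17) with $b=\bar W$,

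$$\mathbb E(a-T^\circ)_+=\frac{\bar W}{n+1}\,\mathbb E(N_a-\lfloor\alpha N\rfloor)_+\ge\Psi(a)-\frac{\bar W}{n+1}.$$

Integrate against the measure $\nu$ of (19) for $\phi=\bar S$. By (18), $B_n=\bar S(1)+\int\Psi\,d\nu$, and the claim follows.

**Lower bound in (b).** Fix $p\in(0,\alpha)$. Let $Y$ be uniform and independent of $X$, and use the loss

$$\mathcal L(\Gamma,y)=\begin{cases}\min\{1,\,g(|\Gamma|)/p\},&y\le p,\\(g(|\Gamma|)-p)_+/(1-p),&y>p.\end{cases}$$

It satisfies Assumption 1, and $\ell=g$. Let $V$ be the fraction of the $M$ positively weighted labels that exceed $p$. When $t=g(\lambda)\ge p$, the left side of the constraint in (1), divided by $\bar W$, equals

$$(M+1)(1-\alpha)-MV\,\frac{1-t}{1-p}.$$

Except with exponentially small probability, $M\ge n/(2\bar W)$ and $|V-(1-p)|\le(\alpha-p)/2$. On this event, for large $n$, the expression has a root $T'\in(p,1)$, and $\hat\lambda=\bar S(T')$. Explicitly,

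$$\alpha-T'=(1-\alpha)\Big[\Big(1+\frac1M\Big)\frac{1-p}V-1\Big].$$

Given $M$, the variable $V$ has mean $1-p$, variance $p(1-p)/M$ and fourth central moment $O(M^{-2})$. Expand $1/V$ to second order on the event above. Given $M$, the first, second and fourth moments of $\alpha-T'$ on this event are

$$\frac{1-\alpha}{(1-p)M}+O(M^{-3/2}),\qquad\frac{(1-\alpha)^2p}{(1-p)M}+O(M^{-3/2}),\qquad O(M^{-2}).$$

Averaging over $M$ and using (20) with $\epsilon\to0$ yields

$$\liminf_{n\to\infty}\,n\big(\Lambda_n^*-\bar S(\alpha)\big)\ge\bar W\,\frac{1-\alpha}{1-p}\Big(|\bar S'(\alpha)|+\frac{p(1-\alpha)}2\,\bar S''(\alpha)\Big).$$

Letting $p\uparrow\alpha$ completes the proof. ∎

### E. Proof of Theorem 3

**Part (a).** Let $h$ attain $\omega=\omega_1(1/(n+1))$. Take $Y\equiv1$, $Q$ uniform on $[0,1]$, and

$$f_\theta(x)=\mathbf 1\{\theta\le h(x)\},\qquad R(j,y)=y+(1-j)\mathbf 1\{y>1-\alpha\},\qquad\bar R=2.$$

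Every prediction set is an interval starting at $0$, so its loss is $1-|\Gamma|$. The loss decreases continuously from $1$ to $0$ in $\lambda$, which gives $S(t)=1-t$.

The test weight is positive almost surely, and all losses exceed $\alpha$ for $\lambda<1-\alpha$. Hence $\hat\lambda\ge1-\alpha$, and the test set always has size at least $1-\alpha$.

With probability at least $(1-1/(n+1))^n\ge1/e$, all calibration predictions are $0$. Their losses then stay at least $\alpha$ up to $\lambda=2-\alpha$, so $\hat\lambda\ge2-\alpha>1$. Independently, the test prediction equals $1$ with probability $\omega$. When both events occur, the test set has size one. Thus $\Lambda\ge1-\alpha+\alpha\omega/e$.

**Part (b).** Use the score $R=y$, so that the size is $\lambda$ and the loss is $(y-\lambda)_+$. Let $h$ attain $\omega=\omega_2(\log(1/\delta)/m)$. Consider labels in $\{1-\bar\alpha,1\}$, with

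$$\Pr\nolimits_0[Y=1\mid x]=\tfrac12,\qquad\Pr\nolimits_1[Y=1\mid x]=\tfrac12+\tfrac14h(x).$$

Under law 0, the size curve is $S_0(t)=1-\bar\alpha/2-t$ on $[\bar\alpha/2,\,1-\bar\alpha/2]$. This interval contains $\alpha$ in its interior. Under law 1, Proposition 1 gives $\alpha\ge\mathbb E[Y-\hat\lambda]$, so

$$\Lambda\ge S_0(\alpha)+\bar\alpha\omega/4.$$

The event $A=\{B<S_0(\alpha)+\bar\alpha\omega/4\}$ therefore has $\Pr_1[A]\le\delta$. For one observation, the density of law 0 with respect to law 1 has second moment

$$\mathbb E_P\big[(1-h^2/4)^{-1}\big]\le1+\mathbb E_P[h^2]/3$$

under law 1. By Cauchy–Schwarz,

$$\Pr\nolimits_0[A]^2\le\delta\exp\big(m\,\mathbb E_P[h^2]/3\big)\le\delta^{2/3},$$

which proves the claim for law 0.

**Part (c).** Let $h$ attain $\omega=\omega_2(D/m)>0$. Take $Y\equiv1$ and, for $j\in\{0,1\}$,

$$R(j,y)=y-j\bar\alpha+\mathbf 1\{y<j\bar\alpha\}.$$

The size is $\lambda$ for both predictions, and the loss is $(1-j\bar\alpha-\lambda)_+$.

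Partition $\mathcal X$ into $J$ cells of equal $(P_X+P'_X)$-mass. Let $Q_0$ be uniform on $[0,1]^J$, and let $\theta(x)$ be the coordinate of $\theta$ indexed by the cell of $x$. Let $E$ be the event that the training inputs lie in distinct cells and $\sum_{i\le m}h(X_i)^2\le6D$. Markov's inequality and a union bound give $\Pr[E]\ge5/6-m^2/J$. Consider two problems with the same data distribution.

- *Problem 0.* Here $f_\theta(x)=\mathbf 1\{\theta(x)\le1/2\}$ and $Q=Q_0$. The size curve is $S_0$ from part (b).
- *Problem 1.* Here $f_\theta(x)=\mathbf 1\{\theta(x)\le1/2-h(x)/4\}$. Outside $E$, the learner returns $Q_0$. On $E$, it reweights each coordinate $\theta(X_i)$ by a density that is constant on either side of $1/2-h(X_i)/4$, so that $f_\theta(X_i)$ becomes a fair bit.

In Problem 1, on $E$,

$${\rm KL}(Q\|Q_0)=-\tfrac12\sum_i\log\big(1-h(X_i)^2/4\big)\le\tfrac16\sum_ih(X_i)^2\le D.$$

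The modified cells have test probability at most $2m/J$. Hence $\mathbb E[f_\theta(X)\mid\mathcal D_{\rm tr}]\le1/2-\omega/4+2m/J$. By Proposition 1, for every training set,

$$\Lambda\ge1-\alpha-\bar\alpha\,\mathbb E[f_\theta(X)\mid\mathcal D_{\rm tr}]\ge S_0(\alpha)+\bar\alpha\omega/4-2m/J.$$

Choose $J$ so large that the right side is at least $S_0(\alpha)+\bar\alpha\omega/5$ and $\Pr[E]\ge3/4$. On $E$, the two problems have the same $G$ and the same $Q$-averaged training loss curves, so $B$ takes the same value in both. Since $B$ is valid for Problem 1, in Problem 0 it is at least $S_0(\alpha)+\bar\alpha\omega/5$ with probability at least $3/4-\delta$. ∎
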